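# Minimax estimation of a functional regression parameter, under Gaussian kernel regressors, with ARH(1) errors of unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple regression model in function spaces of Ruiz-Medina, Miranda and Espejo is studied, when the error covariance is only known to have eigenvalues at most $k^{-a}$. The kernel regressors are i.i.d. Gaussian and independent of the errors. Their covariance is known and separable, with a polynomial spectrum on the parameter side and an arbitrary spectrum $\{\kappa_k\}$ on the response side. The minimax risk over a Sobolev ellipsoid is determined up to constants. It vanishes if and only if $\sum_k\sqrt{\kappa_k}=\infty$. With known error covariance, it vanishes under the weaker condition $\sum_k k^a\kappa_k=\infty$. The lower bound holds for Gaussian ARH(1) errors with any known autocorrelation operator, and follows from a comparison of experiments valid for every design. The upper bound allows arbitrary temporal dependence. For $\kappa_k=k^{-b}$, $2<b<a+1$, linear estimators that know only $o(N)$ leading eigenpairs of the error covariance miss the optimal rate.

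**Keywords** ARH(1) errors · generalized least squares · kernel regressors · minimax lower bound · nuclear norm

**Mathematics Subject Classification** 62R10 · 62C20 · 62J05 · 62M10

## 1 Introduction

Optimal rates are well understood in functional linear regression with scalar response (see, for example, Hall and Horowitz, 2007; Cardot and Johannes, 2010). For a slope of smoothness $s$, and a regressor with eigenvalues $j^{-\nu}$, the minimax squared error from $N$ observations has order $N^{-2s/(2s+\nu+1)}$. A functional response can be far more informative, since its error has directions of arbitrarily small variance. Error-free inference from one trajectory goes back to Grenander (1950), and underlies the near-perfect classification of Delaigle and Hall (2012). Datta and Stein (2025) give smoothness conditions under which one realization determines the scalar slope between two Gaussian fields.

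Ruiz-Medina, Miranda and Espejo (2018) formulate a regression model in which the response and the parameter are functions, and the regressors are Hilbert–Schmidt operators. The errors follow an autoregressive Hilbertian process of order one, or ARH(1) process (see Bosq, 2000; and Mas and Roche, 2026, on its minimax prediction). They derive a generalized least squares (GLS) estimator, and a plug-in version based on $k_N=o(N)$ empirical eigenvectors of the error covariance. Sufficient conditions for strong consistency are given for both. Related models are treated in Ruiz-Medina (2016), and in Ovalle-Muñoz and Ruiz-Medina (2024). These consistency results do not say how much of the precision of GLS survives when the covariance is unknown.

The closest methods come from panel regression with interactive effects (Bai, 2009). Zhu (2019), and Armstrong, Weidner and Zeleneev (2022), study the attainable rates with possibly weak factors. Beyhum and Gautier (2019) allow approximately low rank effects, and Freeman and Weidner (2021) allow infinitely many factors. Moon and Weidner (2018) introduce the estimator that minimizes the nuclear norm of the residual matrix, which is the building block used below. These works concern a finite-dimensional slope.

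The present paper determines how far estimation can be improved in the model of Ruiz-Medina, Miranda and Espejo. The regressors are i.i.d. Gaussian kernels, independent of the errors, with known separable spectrum $\kappa_kj^{-\nu}$. The parameter has smoothness $s$. The error covariance has eigenvalues at most $k^{-a}$, and is otherwise unknown. If $\sum_k\sqrt{\kappa_k}=\infty$, one curve determines the parameter. Otherwise, the minimax risk has order $m_N^{-2s}$, where $m_N$ is the largest integer $m$ such that

$$
m^{2s+\nu+1}\le N\sum_{m/N<k\le N}k^a\kappa_k+N^a\Big(\sum_{k>\max(m/N,\,N)}\sqrt{\kappa_k}\Big)^2. \tag{1}
$$

In contrast, with known error covariance the risk is zero as soon as $\sum_kk^a\kappa_k=\infty$.

Formula (1) reflects two obstructions. First, beyond index $N$, the eigenvalue bound is only as useful as the corresponding bound on the trace. This is proved for every design, and every stable autocorrelation operator. Second, the first $m/N$ coordinates of the responses supply only $m$ equations, so that, up to constants, they do not help to estimate $m$ coefficients. This obstruction is specific to a functional parameter. For polynomial spectra, it changes the exponent when $m_N$ exceeds $N^2$.

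The paper is organized as follows. Section 2 states the assumptions. Lower bounds are derived in Section 3. Section 4 constructs an estimator attaining them, proves its strong consistency under Gaussian errors, and characterizes exact recovery. The cost of truncation is obtained in Section 5. Polynomial spectra are worked out in Section 6. Section 7 contains final comments.

## 2 The model

Let $H$ be a real separable Hilbert space of infinite dimension. The pairs $(X_n,Y_n)$ are observed, with

$$
Y_n=X_n^1(\beta_1)+\dots+X_n^p(\beta_p)+\varepsilon_n=X_n\beta+\varepsilon_n,\qquad n=1,\dots,N. \tag{2}
$$

Here, $\beta\in H^p$, and $X_n:H^p\to H$ is a Hilbert–Schmidt operator. Throughout, the error sequence is independent of the regressor sequence. Fix orthonormal bases $\{\varphi_k\}$ of $H$ and $\{e_j\}$ of $H^p$. Fix also $a>1$, $\nu>1$, $s>0$, and a summable sequence $1=\kappa_1\ge\kappa_2\ge\dots>0$. All these objects are known. The $k$-th largest eigenvalue of an operator $S$ is denoted by $\lambda_k(S)$.

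**Assumption B1.** The regressors are given by

$$
X_ne_j=j^{-\nu/2}\sum_{k\ge1}\sqrt{\kappa_k}\,\xi_{nkj}\,\varphi_k, \tag{3}
$$

where the $\xi_{nkj}$ are independent standard normal variables.

The lower bounds only need the following weaker condition, which includes fixed designs.

**Assumption B1′.** Equation (3) holds with $\mathbb E\xi_{nkj}^2\le1$ for all $n,k,j$.

**Assumption B2.** The parameter lies in $\mathcal B=\{\beta:\sum_jj^{2s}\langle\beta,e_j\rangle^2\le1\}$.

**Assumption B3.** The errors are centred, with a common covariance operator $R_0$, and $\lambda_k(R_0)\le k^{-a}$ for all $k$.

Put $\gamma=2s+\nu+1$ and $\theta_j=j^{-\nu/2}\langle\beta,e_j\rangle$. Then $\sum_j\theta_j^2\le1$, and

$$
\frac{\langle Y_n,\varphi_k\rangle}{\sqrt{\kappa_k}}=\sum_{j\ge1}\theta_j\xi_{nkj}+\frac{\langle\varepsilon_n,\varphi_k\rangle}{\sqrt{\kappa_k}},\qquad \sum_{j>M}\theta_j^2\le M^{1-\gamma}. \tag{4}
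$$

**Remark 1** Ruiz-Medina, Miranda and Espejo assume that $\sum_nX_n^*X_n$ has a bounded inverse (their Assumption $\widetilde{A5}$). For Hilbert–Schmidt regressors this operator is compact, so that assumption cannot hold in infinite dimension. Assumption B2 takes its place.

Let $\mathcal E$ be the class of all laws of the error sequence satisfying B3. Fix a bounded operator $\rho$ on $H$ with spectral radius less than one. Let $\mathcal E_\rho\subset\mathcal E$ consist of the stationary ARH(1) processes

$$
\varepsilon_n=\rho(\varepsilon_{n-1})+\delta_n,\qquad n\in\mathbb Z,
$$

with i.i.d. Gaussian innovations. For a class $\mathcal F$ of error laws, define

$$
\mathcal R_N(\mathcal F)=\inf_{\widehat\beta}\ \sup_{\beta\in\mathcal B,\,P\in\mathcal F}\mathbb E\|\widehat\beta-\beta\|^2,\qquad 
\mathcal R_N^{\rm or}(\mathcal F)=\sup_{P\in\mathcal F}\mathcal R_N(\{P\}).
$$

The second quantity is the risk of an oracle that knows the error law. The law of an i.i.d. $\mathcal N(0,S)$ sequence is denoted by $P_S$.

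When $\sum_k\sqrt{\kappa_k}<\infty$, define, for integers $\ell\ge1$, $N\ge2$, and real $x\ge0$,

$$
I_\ell(x)=\sum_{x<k\le\ell}k^a\kappa_k+\ell^{a-1}\Big(\sum_{k>\max(x,\ell)}\sqrt{\kappa_k}\Big)^2,
$$

$$
m(N,\ell)=\max\{m\in\mathbb N:\ m^\gamma\le NI_\ell(m/N)\},\qquad m_N=m(N,N).
$$

This agrees with (1). Since $I_N(x)\ge1$ for $x<1$, and $I_N(x)\le I_N(0)=O(N^a)$,

$$
\lfloor N^{1/\gamma}\rfloor\le m_N=O(N^{(a+1)/\gamma}). \tag{5}
$$

Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $a,s,\nu,\rho$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$. Its Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$.

Two standard Gaussian inequalities are applied (see Gordon, 1985; Davidson and Szarek, 2001). Let $G$ be an $n\times M$ matrix of independent standard normal variables. Let $\mathcal V$ be a subset of the unit ball of $\mathbb R^n$, and put $w(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}\langle g,v\rangle$, with $g$ standard normal in $\mathbb R^n$. For $t\ge0$, each of the following holds with probability at least $1-e^{-t^2/2}$:

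$$
\inf_{|h|=1}|Gh|\ge\sqrt n-\sqrt M-t, \tag{6}
$$

$$
\sup_{|h|=1,\,v\in\mathcal V}\langle Gh,v\rangle\le\sqrt M+w(\mathcal V)+t. \tag{7}
$$

Also, $\mathbb E\sigma_1(G)\le\sqrt n+\sqrt M$.

## 3 Lower bounds

### 3.1 Comparison with independent errors

Fix $q<1$ larger than the spectral radius of $\rho$. For a nonnegative trace operator $S$, put

$$
\Phi(S)=\sum_{i\ge0}q^{-2i}\rho^iS\rho^{*i},\qquad [S]_a=\sup_kk^a\lambda_k(S).
$$

**Lemma 1** *One has $S\le\Phi(S)$ and $\rho\Phi(S)\rho^*\le q^2\Phi(S)$. Furthermore, $\|\Phi(S)\|\le C\|S\|$, $\operatorname{tr}\Phi(S)\le C\operatorname{tr}S$, and $[\Phi(S)]_a\le C[S]_a$.*

*Proof* The numbers $c_i=q^{-2i}\|\rho^i\|^2$ decay geometrically, which gives all the claims except the last one. Let $p_i=1/((i+1)(i+2))$, so that $\sum_ip_i=1$. In the $i$-th term of $\Phi(S)$, remove from $S$ its $\lceil p_ik\rceil-1$ leading spectral components. The total rank removed is less than $k$. The remaining operator has norm at most $[S]_a\sum_ic_i(p_ik)^{-a}\le C[S]_ak^{-a}$. This bounds $\lambda_k(\Phi(S))$. ∎

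The next result shows that a mixture of laws in $\mathcal E_\rho$ can imitate errors whose spectrum decays much more slowly than $k^{-a}$. No assumption on the regressors is needed.

**Theorem 1** *There are $c_0,c,C>0$, depending only on $a$ and $\rho$, with the following property. Let $N\ge1$, and let $S_0,S_1$ be nonnegative trace operators with*

$$
[S_0]_a\le1,\qquad\|S_1\|\le N^{-a},\qquad\operatorname{tr}S_1\le N^{1-a}. \tag{8}
$$

*Put $S=c_0(S_0+S_1)$, and let $\varepsilon^\circ\in H^N$ have i.i.d. $\mathcal N(0,S)$ components. Then there are a prior $\Pi$ on $\mathcal E_\rho$, and a random vector $U\in H^N$ independent of $\varepsilon^\circ$, such that the law of $\varepsilon^\circ+U$ is within $Ce^{-cN}$, in total variation, of the $\Pi$-mixture law of $(\varepsilon_1,\dots,\varepsilon_N)$.*

*Consequently, for any regressors independent of the errors, and any class $\mathcal F$ carrying $\Pi$,*

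$$
\mathcal R_N(\mathcal F)\ge\mathcal R_N(\{P_S\})-4Ce^{-cN}. \tag{9}
$$

*If $S_1=0$, then $\Pi$ is a point mass.*

*Proof* Let $T_0=\Phi(S_0)$, $T_1=\Phi(S_1)$, and $L=32N$. Take mutually independent variables

- $\delta_t^0\sim\mathcal N(0,T_0)$, for $t\in\mathbb Z$;
- loadings $\zeta_i\sim\mathcal N(0,T_1)$, for $i=1,\dots,L$;
- scores $z_t=(z_{t1},\dots,z_{tL})$, standard normal in $\mathbb R^L$, for $t\in\mathbb Z$.

For a constant $\eta>0$, define

$$
\delta_t=\eta\Big(\delta_t^0+L^{-1/2}\sum_{i=1}^Lz_{ti}\zeta_i\Big),\qquad\varepsilon_n=\sum_{t\le n}\rho^{n-t}\delta_t .
$$

The series converges absolutely almost surely (a.s.). The law of $(\varepsilon_1,\dots,\varepsilon_N)$ is now decomposed in two ways.

*Conditioning on the loadings.* Given $\zeta$, the process is Gaussian ARH(1), with innovation covariance $\eta^2(T_0+V)$, where $V=L^{-1}\sum_i\zeta_i\otimes\zeta_i$. If $T_1\ne0$, apply (7) with $t=\sqrt L$ to the image of the unit ball under $(T_1/\|T_1\|)^{1/2}$, first on finite-dimensional sections and then in the limit. With probability at least $1-e^{-L/2}$,

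$$
\|V\|^{1/2}\le2\|T_1\|^{1/2}+(\operatorname{tr}T_1/L)^{1/2}\le CN^{-a/2}. \tag{10}
$$

On this event, $\lambda_k(T_0+V)\le\lambda_k(T_0)+\|V\|\le Ck^{-a}$ for $k\le2L$. Since $V$ has rank at most $L$, also $\lambda_k(T_0+V)\le\lambda_{k-L}(T_0)\le Ck^{-a}$ for $k>2L$.

The conditional covariance of $\varepsilon_n$ is at most $\eta^2\Phi(T_0+V)$. By Lemma 1, it satisfies B3 for a small $\eta=\eta(a,\rho)$, which is now fixed. Let $\Pi$ be the distribution of this conditional law, when $\zeta$ is conditioned on (10). The $\Pi$-mixture is within $e^{-L/2}$ of the law of $(\varepsilon_1,\dots,\varepsilon_N)$.

*Conditioning on the scores.* Given $z$, the vector $(\varepsilon_1,\dots,\varepsilon_N)$ is centred Gaussian, with some covariance $\Gamma_z$. Let $Z$ be the $L\times2N$ matrix with columns $z_t$, $-N<t\le N$. Consider the event

$$
\inf_{|h|=1}|Zh|\ge\frac{\sqrt L}2,\qquad\sum_{t\le-N}q^{1-t}|z_t|\le\frac{\sqrt L}4. \tag{11}
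$$

By (6) and Markov's inequality, it fails with probability at most $e^{-N}+4q^{N+1}/(1-q)$.

For $f=(f_1,\dots,f_N)\in H^N$, put $g_t=\sum_{n=\max(t,1)}^N\rho^{*(n-t)}f_n$. Then $\sum_n\langle f_n,\varepsilon_n\rangle=\sum_{t\le N}\langle g_t,\delta_t\rangle$. Writing $|g|_T^2=\langle Tg,g\rangle$,

$$
\eta^{-2}\langle\Gamma_zf,f\rangle=\sum_{t\le N}|g_t|_{T_0}^2+\frac1L\sum_{i=1}^L\Big|\sum_{t\le N}z_{ti}g_t\Big|_{T_1}^2. \tag{12}
$$

For $T\in\{T_0,T_1\}$, Lemma 1 gives $|\rho^*g|_T\le q|g|_T$. Moreover, $f_t=g_t-\rho^*g_{t+1}$ for $1\le t\le N$, with $g_{N+1}=0$, and $g_t=\rho^{*(1-t)}g_1$ for $t\le1$. Hence,

$$
\sum_{t=1}^N|f_t|_T^2\le4\sum_{t=1}^N|g_t|_T^2,\qquad|g_t|_T\le q^{1-t}|g_1|_T\quad(t\le1).
$$

On (11), split the inner sum in (12) at $t=-N$. The triangle inequality gives

$$
\Big(\frac1L\sum_{i=1}^L\Big|\sum_{t\le N}z_{ti}g_t\Big|_{T_1}^2\Big)^{1/2}\ge\frac12\Big(\sum_{t=1}^N|g_t|_{T_1}^2\Big)^{1/2}-\frac14|g_1|_{T_1}\ge\frac18\Big(\sum_{t=1}^N|f_t|_{T_1}^2\Big)^{1/2}.
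$$

Thus $\Gamma_z\ge\operatorname{diag}(S,\dots,S)$ on (11), with $c_0=\eta^2/64$. Given $z$, let $U$ be centred Gaussian with covariance $\Gamma_z-\operatorname{diag}(S,\dots,S)$ on (11), and let $U=0$ otherwise. The law of $\varepsilon^\circ+U$ differs from that of $(\varepsilon_1,\dots,\varepsilon_N)$ by at most the probability that (11) fails. This proves the first claim.

To obtain (9), note that any estimator is improved by projection onto the unit ball, after which its loss is at most $4$. Under $P_S$, apply it to the responses plus a simulated copy of $U$. At each $\beta$, the resulting risk exceeds its $\Pi$-average risk by at most $4Ce^{-cN}$. Averaging the estimator over $U$ removes the randomization without increasing the risk. ∎

### 3.2 A least favourable spectrum

**Lemma 2** *Assume B1′ and B2. Let $S=\sum_k\mu_k\varphi_k\otimes\varphi_k$, with positive summable $\mu_k$. Suppose that integers $m\ge1$ and $D\ge0$ satisfy*

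$$
ND\le4m,\qquad N\sum_{k>D}\kappa_k/\mu_k\le C_1m^\gamma .
$$

*Then $\mathcal R_N(\{P_S\})\ge cm^{-2s}$, where $c$ depends only on $s,\nu,C_1$.*

*Proof* Put $\tau^2=(16m)^{-\gamma}$. Let $\theta_j$, $8m<j\le16m$, be independent with density $\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$, and let the other $\theta_j$ be zero. This prior is supported in $\mathcal B$. Each coordinate has prior Fisher information $\pi^2/\tau^2$.

Given the regressors, (4) is a Gaussian shift model, with a.s. finite information matrix

$$
J=\sum_{n\le N}\sum_{k\ge1}\frac{\kappa_k}{\mu_k}\xi_{nk}\xi_{nk}^T,\qquad\xi_{nk}=(\xi_{nkj})_{8m<j\le16m}.
$$

By the matrix van Trees inequality (see Gill and Levit, 1995), the conditional Bayes risk for these $8m$ coordinates is at least $\operatorname{tr}[(J+\pi^2\tau^{-2}I)^{-1}]$.

Write $J=J'+J''$, where $J'$ collects the terms with $k\le D$. Then $J'$ has rank at most $4m$, and $\mathbb E\operatorname{tr}J''\le8C_1m^{\gamma+1}$. Choose orthonormal $v_1,\dots,v_{4m}$ in the kernel of $J'$. Then

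$$
\operatorname{tr}[(J+\pi^2\tau^{-2}I)^{-1}]\ge\sum_{i=1}^{4m}\frac1{\langle J''v_i,v_i\rangle+\pi^2\tau^{-2}}\ge\frac{(4m)^2}{\operatorname{tr}J''+4m\pi^2\tau^{-2}}.
$$

By Jensen's inequality, the expectation is at least $cm^{1-\gamma}$. Passing from $\theta$ to $\beta$ multiplies the squared error by at least $(8m)^\nu$, and $\nu+1-\gamma=-2s$. ∎

From now on, $S_0=\sum_kk^{-a}\varphi_k\otimes\varphi_k$.

**Lemma 3** *Assume B1′, B2 and $\sum_k\sqrt{\kappa_k}<\infty$. For $N\ge2$ and $\ell\ge1$, there is $S_1=\sum_{k>2\ell}\omega_k\varphi_k\otimes\varphi_k$, with $0\le\omega_k\le\ell^{-a}$ and $\sum_k\omega_k\le\ell^{1-a}$, such that, for every $c_0>0$,*

$$
\mathcal R_N(\{P_{c_0(S_0+S_1)}\})\ge c\,m(N,\ell)^{-2s}.
$$

*Here, $c$ depends only on $a,s,\nu,c_0$.*

*Proof* Let $m=m(N,\ell)+1$ and $x=m/N$, so that $NI_\ell(x)<m^\gamma$. Put $y=\max(\lfloor x\rfloor,\ell)$ and $A=\sum_{k>y}\sqrt{\kappa_k}$. Define

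$$
\omega_k=\ell^{1-a}\sqrt{\kappa_k}/A\quad(k>2y),\qquad\omega_k=0\quad(k\le2y).
$$

The bound on $\sum_k\omega_k$ is immediate. For $k>2y$, monotonicity gives $A\ge y\sqrt{\kappa_k}$, so $\omega_k\le\ell^{-a}$. Also,

$$
\sum_{k>2y}\kappa_k/\omega_k\le\ell^{a-1}A^2\le I_\ell(x).
$$

If $x\ge\ell/2$, take $D=2y\le4x$. If $x<\ell/2$, then $y=\ell$, and take $D=\lfloor x\rfloor$. In this second case,

$$
\sum_{\ell<k\le2\ell}k^a\kappa_k\le\ell(2\ell)^a\kappa_\ell\le2\cdot4^a\sum_{\ell/2<k\le\ell}k^a\kappa_k,
$$

so that $\sum_{D<k\le2y}k^a\kappa_k\le CI_\ell(x)$.

In both cases, $ND\le4m$ and $N\sum_{k>D}\kappa_k/(k^{-a}+\omega_k)\le Cm^\gamma$. Lemma 2 now applies, and $m\le2m(N,\ell)$. ∎

## 4 Functional regression parameter estimation

Assume B1–B3, and let $N\ge256$. A separate estimator is first computed on each dyadic block of response coordinates. For $D\in\{1,2,4,\dots\}$, put

$$
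d=\min(D,N),\qquad r=\lfloor d/64\rfloor,\qquad M=\lfloor DN/256\rfloor,\qquad\bar\kappa_D=\kappa_{2D-1}.
$$

Note that $M\ge DN/512$. Restricted to $D\le k<2D$, equation (4) is an identity between $D\times N$ matrices,

$$
\mathbf Y_D=\sum_{j\le M}\theta_j\mathbf G_j+\mathbf E,\qquad\mathbf G_j=(\xi_{nkj})_{k,n},
$$

where $\mathbf E$ contains the errors and the terms with $j>M$. Define

$$
\widehat\theta_D\in\mathop{\rm argmin}_{t\in\mathbb R^M}\Big\|\mathbf Y_D-\sum_{j\le M}t_j\mathbf G_j\Big\|_*. \tag{13}
$$

The set of minimizers is a.s. nonempty, compact and convex. The centre of its smallest enclosing ball is selected. This choice is measurable, belongs to the set, and commutes with isometries.

**Remark 2** Criterion (13) is that of Moon and Weidner (2018). It is a GLS criterion whose weight is fitted together with the parameter, because $2\|\mathbf A\|_*=\inf_{W>0}\{\operatorname{tr}(\mathbf A^TW^{-1}\mathbf A)+\operatorname{tr}W\}$. The proof below combines a null space argument from low rank recovery (see Oymak and Hassibi, 2010) with rotation invariance of the design, as in El Karoui et al. (2013).

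Let $\psi_i$ be the eigenvectors of $R_0$, in decreasing order of eigenvalues, and put

$$
t_D=\sum_{i>r}\lambda_i(R_0)\sum_{D\le k<2D}\langle\psi_i,\varphi_k\rangle^2,\qquad v_D=\frac{t_D}{ND^2\bar\kappa_D}+(DN)^{-\gamma}.
$$

**Lemma 4** *There are events $\Omega_D$, of probability at least $1-2e^{-DN/512}$, such that the vectors $u_D=(\widehat\theta_D-(\theta_j)_{j\le M})1_{\Omega_D}$ have the following properties. Given the errors, they are independent and spherically symmetric. Furthermore, $\mathbb Eu_{D,j}^2\le Cv_D$ for every $j\le M$.*

*Proof* Write $\mathbf A(h)=\sum_{j\le M}h_j\mathbf G_j$ and $F=\frac34\sqrt{DN}$. Let $\Omega_D$ be the event that, for all unit vectors $h$,

$$
\|\mathbf A(h)\|_F\ge F,\qquad\sum_{i\le r}\sigma_i^2(\mathbf A(h))\le F^2/4. \tag{14}
$$

Apply (6) and (7) with $t=\sqrt{DN}/16$, taking for $\mathcal V$ the matrices of rank at most $r$ in the Frobenius unit ball. One has $\sqrt M\le\sqrt{DN}/16$ and $w(\mathcal V)\le\sqrt r(\sqrt D+\sqrt N)\le\sqrt{DN}/4$. This gives the stated probability.

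Suppose that (14) holds, $|h|=1$, and $r\ge1$. The singular values of $\mathbf A(h)$ then satisfy

$$
\sum_{i\le r}\sigma_i\le\frac{F\sqrt r}{2},\qquad\sigma_{r+1}\le\frac F{2\sqrt r},\qquad\sum_{i>r}\sigma_i^2\ge\frac{3F^2}4.
$$

The last two inequalities give $\sum_{i>r}\sigma_i\ge3F\sqrt r/2$. If $r=0$, then $\sum_i\sigma_i\ge F$. Since $\max(r,1)\ge d/128$, in either case, for every $h\in\mathbb R^M$,

$$
\sum_{i>r}\sigma_i(\mathbf A(h))-\sum_{i\le r}\sigma_i(\mathbf A(h))\ge F\sqrt{d/128}\,|h|. \tag{15}
$$

Now take $h=\widehat\theta_D-(\theta_j)_{j\le M}$. By (13) and the inequality of Mirsky (1960),

$$
\sum_i|\sigma_i(\mathbf E)-\sigma_i(\mathbf A(h))|\le\|\mathbf E-\mathbf A(h)\|_*\le\|\mathbf E\|_*.
$$

Hence the left side of (15) is at most $2\sum_{i>r}\sigma_i(\mathbf E)\le2\sqrt d\,(\sum_{i>r}\sigma_i^2(\mathbf E))^{1/2}$.

Remove from each $\varepsilon_n$ its projection on $\psi_1,\dots,\psi_r$. This changes $\mathbf E$ by a matrix of rank at most $r$. Let $Q_D$ be the squared Frobenius norm of the resulting matrix, so that $\sum_{i>r}\sigma_i^2(\mathbf E)\le Q_D$. From (15) and (4),

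$$
|u_D|^2\le\frac{CQ_D}{DN},\qquad\mathbb EQ_D\le\frac{Nt_D}{\bar\kappa_D}+DNM^{1-\gamma}\le C(DN)^2v_D. \tag{16}
$$

The family $(\mathbf G_1,\dots,\mathbf G_M)$ is independent of the errors and of $\mathbf E$. Its law is invariant under orthogonal transformations of the index $j$. Such a transformation preserves $\Omega_D$, and transforms $h$ in the same way. Thus $u_D$ is spherically symmetric given the errors, and $\mathbb Eu_{D,j}^2=\mathbb E|u_D|^2/M\le Cv_D$. Different blocks use disjoint sets of variables $\xi_{nkj}$, which gives the conditional independence. ∎

The next lemma provides the weights with which the blocks are combined.

**Lemma 5** *Suppose that $\sum_k\sqrt{\kappa_k}<\infty$. There are a finite set $\mathcal D$ of dyadic integers $D>m_N/(4N)$, and weights $w_D\ge0$ with sum one, such that*

$$
\sum_{D\in\mathcal D}w_D^2v_D\le Cm_N^{-\gamma}
$$

*for every $R_0$ satisfying B3. Neither the set nor the weights depend on $R_0$.*

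*Proof* Write $m=m_N$ and $x=m/N$. Since $DN>m/4$, the second term of $v_D$ contributes at most $Cm^{-\gamma}$, for any weights. It remains to control the first term.

Assign to each $k\ge2$ the dyadic $D$ with $2D\le k<4D$, and assign $D=1$ to $k=1$. Then $k/4<D\le k$ and $\kappa_k\le\bar\kappa_D$, and each $D$ receives at most $3D$ indices. One of the two terms on the right side of (1) is at least $m^\gamma/2$.

Suppose that it is the first one. Take all dyadic $D$ with $x/4<D\le N$, and $w_D$ proportional to $D^{1+a}\bar\kappa_D$. For these blocks, $t_D\le\sum_{i>r}i^{-a}\le CD^{1-a}$. Therefore,

$$
\sum_{\mathcal D}\frac{w_D^2t_D}{ND^2\bar\kappa_D}\le\frac C{N\sum_{\mathcal D}D^{1+a}\bar\kappa_D}\le\frac C{N\sum_{x<k\le N}k^a\kappa_k}\le Cm^{-\gamma}.
$$

Otherwise, $N^aA^2\ge m^\gamma/2$, with $A=\sum_{k>\max(x,N)}\sqrt{\kappa_k}$. The sum of $D\sqrt{\bar\kappa_D}$ over dyadic $D>\max(x,N)/4$ is at least $A/3$. Choose a finite subset $\mathcal D$ on which it is at least $A/4$, and take $w_D$ proportional to $D\sqrt{\bar\kappa_D}$.

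All these blocks have $r\ge\lfloor N/256\rfloor$. As they are disjoint, Bessel's inequality gives $\sum_{\mathcal D}t_D\le\sum_{i>\lfloor N/256\rfloor}i^{-a}\le CN^{1-a}$. Therefore,

$$
\sum_{\mathcal D}\frac{w_D^2t_D}{ND^2\bar\kappa_D}\le\frac{16}{NA^2}\sum_{\mathcal D}t_D\le\frac C{N^aA^2}\le Cm^{-\gamma}.\qquad∎
$$

Put $m'=\lceil m_N/2048\rceil$. Every block in $\mathcal D$ has $M\ge m'$. The estimator $\widehat\beta_N$ is defined as the projection onto the closed unit ball of $H^p$ of

$$
\sum_{j\le m'}j^{\nu/2}\Big(\sum_{D\in\mathcal D}w_D\widehat\theta_{D,j}\Big)e_j. \tag{17}
$$

It uses neither $\rho$ nor $R_0$.

### 4.1 Minimax rate

**Theorem 2** *Assume B1, B2 and $\sum_k\sqrt{\kappa_k}<\infty$. Let $\mathcal E_\rho\subset\mathcal F\subset\mathcal E$. Then, for all sufficiently large $N$,*

$$
c\,m_N^{-2s}\le\mathcal R_N(\mathcal F)\le\sup_{\beta\in\mathcal B,\,P\in\mathcal E}\mathbb E\|\widehat\beta_N-\beta\|^2\le C\,m_N^{-2s}.
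$$

*The constants $c,C$ do not depend on $\{\kappa_k\}$, although the required sample size may. The lower bound also holds under B1′.*

*Proof* For the lower bound, take $S_1$ from Lemma 3 with $\ell=N$. It satisfies (8), so Theorem 1 gives $\mathcal R_N(\mathcal F)\ge cm_N^{-2s}-Ce^{-cN}$. By (5), the last term is negligible.

For the upper bound, let $\Omega=\bigcap_{D\in\mathcal D}\Omega_D$. Its complement has probability at most $Ce^{-N/512}$, and the loss never exceeds $4$. From (17) and B2,

$$
\|\widehat\beta_N-\beta\|^21_\Omega\le\sum_{j\le m'}j^\nu\Big(\sum_{\mathcal D}w_Du_{D,j}\Big)^2+(m')^{-2s}. \tag{18}
$$

By Lemma 4, the $u_{D,j}$ are orthogonal for different $D$. By Lemmas 4 and 5, the expectation of (18) is at most $Cm_N^{\nu+1-\gamma}+Cm_N^{-2s}\le Cm_N^{-2s}$. The contribution of the complement of $\Omega$ is negligible, again by (5). ∎

**Remark 3** The laws used in the lower bound satisfy $R_0\ge\eta^2S_0$. The theorem therefore remains true if the eigenvalues are required to lie between $\eta^2k^{-a}$ and $k^{-a}$.

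### 4.2 Strong consistency

**Proposition 1** *Assume B1–B3 and $\sum_k\sqrt{\kappa_k}<\infty$. If the errors are jointly Gaussian, then, for every $\epsilon>0$,*

$$
\|\widehat\beta_N-\beta\|^2=O(N^\epsilon m_N^{-2s})\quad\text{a.s.}
$$

*In particular, $\widehat\beta_N$ is strongly consistent.*

*Proof* Fix $\alpha\ge1$. The variable $Q_D$ is now the squared norm of a centred Gaussian vector, so $\|Q_D\|_{L^\alpha}\le C_\alpha\mathbb EQ_D$. A coordinate of a uniform unit vector in $\mathbb R^M$ has squared $L^{2\alpha}$ norm at most $C_\alpha/M$. From (16), it follows that $\|u_{D,j}\|_{L^{2\alpha}}^2\le C_\alpha v_D$.

The joint law of $(u_{D,j})_{D\in\mathcal D}$ is invariant under sign changes. Khintchine's and Minkowski's inequalities, and Lemma 5, then give

$$
\Big\|\sum_{\mathcal D}w_Du_{D,j}\Big\|_{L^{2\alpha}}^2\le C_\alpha m_N^{-\gamma}.
$$

Thus (18) has $L^\alpha$ norm at most $C_\alpha m_N^{-2s}$. The loss exceeds $N^\epsilon m_N^{-2s}$ with probability at most $C'_\alpha N^{-\epsilon\alpha}+Ce^{-N/512}$. Take $\alpha>1/\epsilon$, and apply the Borel–Cantelli lemma. Consistency follows from (5), for small $\epsilon$. ∎

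### 4.3 Exact recovery

**Theorem 3** *Assume B1 and B2, and let $\mathcal E_\rho\subset\mathcal F\subset\mathcal E$. For every $N\ge1$:*

*(i) $\mathcal R_N(\mathcal F)=0$ if and only if $\sum_k\sqrt{\kappa_k}=\infty$.*

*(ii) $\mathcal R_N^{\rm or}(\mathcal F)=0$ if and only if $\sum_kk^a\kappa_k=\infty$.*

*If $\sum_kk^a\kappa_k<\infty$, both risks have order $N^{-2s/\gamma}$, with constants that may depend on $\{\kappa_k\}$.*

*Proof* Both risks are nonincreasing in $N$. It is therefore enough to prove that they vanish for $N=1$, or that they are positive for large $N$.

(i) Necessity follows from Theorem 2. For sufficiency, consider

$$
\widetilde\theta_{j,D}=\frac{\sum_{k\le D}\xi_{1kj}\langle Y_1,\varphi_k\rangle}{\sum_{k\le D}\sqrt{\kappa_k}}.
$$

The variables $\xi_{1kj}\sum_i\theta_i\xi_{1ki}$ are independent in $k$, with mean $\theta_j$ and variance at most $2$. Hence $\widetilde\theta_{j,D}$ is unbiased, and

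$$
\operatorname{Var}\widetilde\theta_{j,D}\le\frac{2\sum_k\kappa_k+\sum_kk^{-a}}{(\sum_{k\le D}\sqrt{\kappa_k})^2}\longrightarrow0,\qquad D\to\infty.
$$

Choose a subsequence along which these bounds are summable. It depends on neither $\beta$ nor $P$. Along it, $\widetilde\theta_{j,D}\to\theta_j$ a.s., for all $j$. The limits define an estimator equal to $\beta$ a.s.

(ii) Suppose that $\sum_kk^a\kappa_k=\infty$, and that $R_0$ is known. Take the first $D$ equations in (4), for $n=1$. Let $\mu_1\le\dots\le\mu_D$ be the eigenvalues of their error covariance matrix, and rotate the equations to its eigenbasis. The new responses $y_i'$ have uncorrelated errors with variances $\mu_i$. The new design coefficients $\xi'_{ij}$ are still independent standard normal. The weighted estimator

$$
\frac{\sum_{i\le D}(2+\mu_i)^{-1}\xi'_{ij}y_i'}{\sum_{i\le D}(2+\mu_i)^{-1}}
$$

is unbiased for $\theta_j$, with variance at most $1/\sum_{i\le D}(2+\mu_i)^{-1}$.

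For $2i\le D$, consider the vectors $v$ supported on the first $2i$ coordinates such that $f=\sum_kv_k\kappa_k^{-1/2}\varphi_k$ is orthogonal to $\psi_1,\dots,\psi_i$. They form a space of dimension at least $i$, on which $\langle R_0f,f\rangle\le i^{-a}|v|^2/\kappa_{2i}$. By the min–max principle, $\mu_i\le i^{-a}/\kappa_{2i}$. Hence,

$$
\sum_{i\le D}\frac1{2+\mu_i}\ge\frac13\sum_{i\le D/2}\min(1,i^a\kappa_{2i})\longrightarrow\infty.
$$

A subsequence recovers $\beta$, as in (i).

Finally, suppose that $\sum_kk^a\kappa_k<\infty$. Then $\sum_k\sqrt{\kappa_k}<\infty$, by the Cauchy–Schwarz inequality. Theorem 2 and (5) give $\mathcal R_N^{\rm or}(\mathcal F)\le\mathcal R_N(\mathcal F)\le CN^{-2s/\gamma}$ for large $N$. For the reverse bound, apply Theorem 1 with $S_1=0$, so that (9) holds for a single law in $\mathcal E_\rho$. Then apply Lemma 2 with $D=0$, $m=\lceil N^{1/\gamma}\rceil$ and $C_1=c_0^{-1}\sum_kk^a\kappa_k$. ∎

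## 5 The truncation parameter

The plug-in method of Ruiz-Medina, Miranda and Espejo builds its weights from $k_N$ estimated eigenpairs. An idealized version is now considered, in which these eigenpairs are supplied without error. Call an estimator *linear of order $\ell$* if it has the form

$$
\widehat\beta=b_0+\sum_{n=1}^NL_nY_n,
$$

where $b_0\in H^p$ and the bounded operators $L_n$ are measurable functions of the regressors and of the first $\ell$ eigenpairs of $R_0$. This includes GLS with any weight built from those eigenpairs, combined with any linear regularization. The errors are taken i.i.d. Gaussian, that is, in the class $\mathcal E_0$.

**Theorem 4** *Assume B1′, B2 and $\sum_k\sqrt{\kappa_k}<\infty$. For $N\ge2$ and $\ell\ge1$, every linear estimator of order $\ell$ satisfies*

$$
\sup_{\beta\in\mathcal B,\,P\in\mathcal E_0}\mathbb E\|\widehat\beta-\beta\|^2\ge c\,m(N,\ell)^{-2s}.
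$$

*Proof* Take $S_1$ and $\omega_k$ from Lemma 3. Place consecutive half-open intervals of lengths $\ell^a\omega_k\le1$ in $[0,\ell)$. Let $\Lambda$ be the set of indices whose interval meets a uniformly shifted copy of $\mathbb Z$. This is systematic sampling (Madow, 1949). One has $\Lambda\subset\{k>2\ell\}$, $|\Lambda|\le\ell$, and $\mathbb P(k\in\Lambda)=\ell^a\omega_k$. Define

$$
R_\Lambda=2^{-a}\Big(S_0+\frac{\ell^{-a}}2\sum_{k\in\Lambda}\varphi_k\otimes\varphi_k\Big).
$$

For $k\le2\ell$, $\lambda_k(R_\Lambda)\le2^{-a}(k^{-a}+\ell^{-a}/2)\le k^{-a}$. For $k>2\ell$, $\lambda_k(R_\Lambda)\le2^{-a}(k-\ell)^{-a}\le k^{-a}$. Thus $P_{R_\Lambda}\in\mathcal E_0$.

Since $k^{-a}+\ell^{-a}/2<\ell^{-a}$ for $k>2\ell$, the first $\ell$ eigenpairs of $R_\Lambda$ do not depend on $\Lambda$. Neither, then, do $b_0$ and the $L_n$. Given the regressors, the risk of this fixed estimator under $P_R$ is its squared bias plus $\sum_n\operatorname{tr}(L_nRL_n^*)$. This is affine and nondecreasing in $R$.

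Finally, $\mathbb ER_\Lambda\ge2^{-a-1}(S_0+S_1)$. Average the risk over $\Lambda$, take the supremum over $\beta$, and apply Lemma 3. ∎

## 6 Polynomial spectra

Let $\kappa_k=k^{-b}$, with $b>1$. Constants may now also depend on $b$.

**Corollary 1** *Assume B1 and B2, and let $\mathcal E_\rho\subset\mathcal F\subset\mathcal E$. The risks have the orders displayed in Table 1. If $2<b<a+1$ and $k_N=o(N)$, the maximal risk over $\mathcal B\times\mathcal E_0$ of any linear estimator of order $k_N$, divided by $\mathcal R_N(\mathcal E_0)$, tends to infinity.*

**Table 1** Orders of the minimax risk, with $\gamma=2s+\nu+1$.

| Range | Known error law | Unknown error law |
|---|---|---|
| $b\le2$ | $0$ | $0$ |
| $b>2,\ a<b-1$ | $N^{-2s/\gamma}$ | $N^{-2s/\gamma}$ |
| $b>2,\ a=b-1$ | $0$ | $(N\log N)^{-2s/\gamma}$ |
| $b>2,\ b-1<a\le b-2+2\gamma$ | $0$ | $N^{-2s(a-b+2)/\gamma}$ |
| $b>2,\ a>b-2+2\gamma$ | $0$ | $N^{-2s(a+b-2)/(\gamma+b-2)}$ |

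*Proof* The middle column and the first two rows follow from Theorem 3. If $a=b-1$, then $I_N(x)\le I_N(0)\asymp\log N$, and $I_N(x)=I_N(0)$ for $x<1$. Hence $m_N\asymp(N\log N)^{1/\gamma}$.

If $2<b<a+1$, then $I_\ell(x)\asymp\ell^{a-1}\max(x,\ell)^{2-b}$, uniformly in $x$ and $\ell$. Therefore,

$$
m(N,\ell)\asymp\min\Big\{(N\ell^{a-b+1})^{1/\gamma},\ (N^{b-1}\ell^{a-1})^{1/(\gamma+b-2)}\Big\}. \tag{19}
$$

For $\ell=N$, the minimum is given by the first term exactly when $a-b+2\le2\gamma$. Theorem 2 then gives the remaining rows. Both terms in (19) contain a positive power of $\ell$, so $m(N,k_N)/m_N\to0$ when $k_N=o(N)$. The last claim follows from Theorems 2 and 4. ∎

As an example, take $a=5$, $b=4$, $\nu=2$ and $s=1$. With known covariance, one curve determines $\beta$. With unknown covariance, the minimax risk has order $N^{-6/5}$, which is smaller than the usual parametric order $N^{-1}$. For eigenvalues $k^{-a}$, the truncation condition in Remark 4 of Ruiz-Medina, Miranda and Espejo (2018) reads $k_N^{4a+4}\log N=o(N)$. Here it forces $k_N=o(N^{1/24})$. By (19) and Theorem 4, linear estimators of that order have maximal risk at least $cN^{-13/30}$.

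## 7 Final comments

Under Assumptions B1–B3, the cost of not knowing the error covariance is settled by two series. If $\sum_k\sqrt{\kappa_k}=\infty$, or $\sum_kk^a\kappa_k<\infty$, the order of the minimax risk is unchanged. In all the remaining cases, the oracle is exact, and the best possible order for any other estimator is given by (1). Knowledge of the autocorrelation operator does not improve this order. Nor does any other design satisfying B1′.

Some restrictions remain. The upper bound uses Gaussian regressors with known separable covariance, and known $a$ and $s$. Adaptation to these quantities and exact constants are not addressed. Theorem 4 concerns weights built from population eigenpairs, and does not cover weights computed from the observed residuals. Those estimators, like all others, are subject to Theorem 2.
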